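# A Short Convergence Proof of the Matrix Majorization-Projection Method for Penalized Stress Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—The SQREDM method of Zhou, Xiu and Qi minimizes a rank-penalized stress over a box. Its convergence theorem was proved by taking limits of gradients, which requires uniform control of a singular square root along the iterates. We give an elementary proof in which the analysis of the iterates rests on one inequality between function values, and the stress is differentiated only after the limit has been taken. The box need not be bounded. Sufficient decrease, and convergence when one accumulation point is isolated, need no further assumption. Accumulation points are stationary provided that, as in the original theorem, pairs with positive weighted dissimilarity have positive upper bounds. They are also approximate KKT points if the start is feasible and the penalty is large enough. When the projection at the limit is not unique, the stationarity inequality holds for a suitable projection. A three-point example shows that this projection cannot be fixed in advance.**

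***Index Terms*—Raw stress, Euclidean distance matrix, majorization-minimization, distance majorization, stationary point.**

## I. Introduction

THE raw stress of Kruskal [1] measures how well the distances among $n$ points of $\Re^r$, $1\le r<n$, fit given dissimilarities $\delta_{ij}=\delta_{ji}\ge0$. In terms of the matrix $D$ of squared distances and weights $W_{ij}=W_{ji}\ge 0$, it is the convex function

$$f(D):=\sum_{i,j}W_{ij}\big(\sqrt{D_{ij}}-\delta_{ij}\big)^2 .$$

Let $\mathcal S^n$ be the space of symmetric $n\times n$ matrices with the trace inner product and the Frobenius norm. Bounds on the distances confine $D$ to a box

$$\mathcal B:=\{D\in\mathcal S^n\mid L\le D\le U\},$$

where $L$ and $U$ are symmetric with zero diagonal and $0\le L\le U$ entrywise. We allow $U_{ij}=+\infty$ for $i\ne j$. With $J:=I-\frac1n\mathbf 1\mathbf 1^T$, put

$$\mathcal K^n_+(r):=\{A\in\mathcal S^n\mid JAJ\succeq0,\ \operatorname{rank}(JAJ)\le r\},$$

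$$\mathcal C:=-\mathcal K^n_+(r),\qquad g(D):=\tfrac12\operatorname{dist}^2(D,\mathcal C).$$

Zhou, Xiu and Qi [2] wrote stress minimization with box constraints as

$$\min\ f(D)\quad\text{s.t.}\quad g(D)=0,\ \ D\in\mathcal B, \tag{1}$$

and designed the method `SQREDM` for its penalized form

$$\min\ F_\rho(D):=f(D)+\rho g(D)\quad\text{s.t.}\quad D\in\mathcal B, \tag{2}$$

where $\rho>0$. Their main result [2, Thm. 3.7] describes the convergence of this method. Two features complicate the analysis: $\nabla f$ may blow up at the boundary of $\mathcal B$, and the projection onto $\mathcal C$ may jump. The aim of this paper is a short proof that deals with both.

### A. Literature Review

The earlier arguments fall into two groups.

**(a) Analysis specific to distance matrices.** The proof in [2] writes $g$ as a difference of convex functions, using the theory of $\mathcal K^n_+(r)$ due to Qi and Yuan [3]. It then studies the cubic equation behind each update in order to bound the relevant entries of the iterates uniformly away from zero [2, Props. 3.3–3.6]. This permits a passage to the limit in the first-order conditions of the subproblems. The same framework has since been used for ordinal constraints [4] and for source localization [5].

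**(b) General majorization theory.** `SQREDM` is a case of the distance majorization of Chi, Zhou and Lange [6]. The closest work, and the simplest earlier analysis known to us that covers this iteration, is that of Keys, Zhou and Lange [7, Props. 1, 3–5]. They prove that the projection and the algorithm map are closed, and they apply Zangwill's global convergence theorem under a coercivity assumption. They obtain sufficient decrease from strong convexity, and they treat isolated limits through connectedness of the limit set. Their subdifferential conclusion [7, Prop. 6] assumes differentiable surrogates, so the square root would still need separate treatment. Convergence of the whole sequence is known for semialgebraic problems with locally Lipschitz loss gradients and suitable coercivity, by the much deeper Łojasiewicz theory [8, Props. 4.2, 4.3].

Razaviyayn, Hong and Luo [9, Thm. 1] gave a very short argument that takes limits of surrogate values. Their theorem requires a jointly continuous surrogate whose directional derivatives match those of the objective. Both requirements can fail for (2).

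### B. Our Approach and Main Contributions

We take the limit first and differentiate afterwards. A comparison of function values shows that an accumulation point is itself the exact minimizer of a subproblem. Such a minimizer cannot lie at a singularity of $f$, because $-\sqrt s$ has slope $-\infty$ at $s=0$. No bound on gradients along the sequence is then needed. Our contributions are the following.

(i) We prove all three parts of [2, Thm. 3.7], without its assumption that $\mathcal B$ is bounded (Theorem 3.3). Compared with [2], the proof dispenses with the difference-of-convex decomposition, the cubic equation and the uniform lower bound. Compared with [7], it dispenses with the two closedness propositions, Zangwill's theorem, coercivity and the connectedness theorem. The whole limiting step is the single line (13).

(ii) The stationarity inequality in [2] contains a projection that is ambiguous when certain eigenvalues tie. We prove the inequality verbatim when there is no such tie, and for a suitable choice of eigenvectors otherwise. Example 4.1 shows that it is false for a choice made in advance.

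The individual devices are not new. The strong convexity step is as in [7], and taking limits of values is the idea of [9], applied here to an iterate together with its projection. The slope argument is an analogue of de Leeuw's observation [10] that the stress is differentiable at its local minimizers. The argument for isolated accumulation points is classical; it goes back to Ostrowski, see also [11, Lemma 4.10]. What we add is an arrangement in which these devices suffice, together with the example.

### C. Organization of the Paper

Sect. II identifies the iteration. Sect. III contains the convergence proof, Sect. IV gives the example, and Sect. V concludes.

## II. The Penalty Function and Its Majorization

Let $E:=\{(i,j)\mid W_{ij}\delta_{ij}>0\}$. Expanding the squares gives

$$f(D)=\langle W,D\rangle-2\sum_{(i,j)\in E}W_{ij}\delta_{ij}\sqrt{D_{ij}}+\sum_{i,j}W_{ij}\delta_{ij}^2. \tag{3}$$

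On $\mathcal B$, the function $f$ is continuous, convex and nonnegative. Formula (3) also defines a smooth function on the open set

$$\Omega:=\{D\in\mathcal S^n\mid D_{ij}>0\ \text{ for all }(i,j)\in E\},$$

and $\nabla f$ denotes its gradient, as in [2]. For $D\in\mathcal B\cup\Omega$ and $Y\in\mathcal S^n$, define

$$Q(D,Y):=f(D)+\frac\rho2\|D-Y\|^2 .$$

The set $\mathcal C$ is closed and contains $0$. Let $P(D)$ be the nonempty set of points of $\mathcal C$ nearest to $D$. By the definition of distance, every $Y\in\mathcal C$ satisfies

$$F_\rho(D)\le Q(D,Y),\quad\text{with equality iff } Y\in P(D). \tag{4}$$

Starting from any $D^0\in\mathcal S^n$, we study the iteration

$$Y^k\in P(D^k),\qquad D^{k+1}:=\arg\min_{D\in\mathcal B}Q(D,Y^k). \tag{5}$$

The rest of this section only checks that `SQREDM` has this form. Given an eigenvalue decomposition $JAJ=\sum_i\lambda_i\mathbf p_i\mathbf p_i^T$ with $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal $\mathbf p_i$, the method uses

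$$\Pi(A):=A-JAJ+M,\qquad M:=\sum_{i=1}^r\max\{\lambda_i,0\}\,\mathbf p_i\mathbf p_i^T. \tag{6}$$

Its next iterate [2, Eqs. (13), (18)] is the minimizer over $\mathcal B$ of

$$f(D)+\frac\rho2\|D\|^2+\rho\langle\Pi(-D^k),D\rangle+\text{const}.$$

Up to a constant, this function is $Q(D,Y^k)$ with $Y^k:=-\Pi(-D^k)$. That $Y^k\in P(D^k)$ is the following fact from [3], which we prove for completeness.

*Lemma 2.1:* Every value of (6) is a point of $\mathcal K^n_+(r)$ nearest to $A$.

*Proof:* If $\lambda_i\ne0$, then $J\mathbf p_i=\mathbf p_i$. Hence $J\Pi(A)J=M$ and $\Pi(A)\in\mathcal K^n_+(r)$. For $X\in\mathcal K^n_+(r)$, the eigenvalues $\mu_1\ge\dots\ge\mu_n$ of $JXJ$ are nonnegative and vanish beyond the $r$th. Therefore

$$\|A-X\|^2\ge\|JAJ-JXJ\|^2\ge\sum_i(\lambda_i-\mu_i)^2\ge\|JAJ-M\|^2=\|A-\Pi(A)\|^2 .$$

The second step is the Hoffman–Wielandt inequality [12]: the Frobenius distance between two symmetric matrices is at least the Euclidean distance between their ordered eigenvalue vectors. ■

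## III. Convergence of SQREDM

We first record two properties of a single subproblem and then prove the theorem.

### A. The Subproblem

Statements that involve $\nabla f$ need the following condition.

**Assumption A:** $U_{ij}>0$ for all $(i,j)\in E$.

It follows from Assumption 2 of [2]. Without it, $\mathcal B\cap\Omega$ is empty and $\nabla f$ exists nowhere on $\mathcal B$.

*Proposition 3.1:* For each $Y\in\mathcal S^n$, the function $Q(\cdot,Y)$ has a unique minimizer $Z$ over $\mathcal B$, and

$$Q(Z,Y)+\frac\rho2\|D-Z\|^2\le Q(D,Y)\quad\forall\,D\in\mathcal B. \tag{7}$$

Under Assumption A, we also have $Z\in\Omega$.

*Proof:* The function $Q(\cdot,Y)$ is continuous and $\rho$-strongly convex on the closed convex set $\mathcal B$, so $Z$ exists and is unique. For $0<t<1$,

$$Q(Z,Y)\le Q(Z+t(D-Z),Y)\le(1-t)Q(Z,Y)+tQ(D,Y)-\frac\rho2t(1-t)\|D-Z\|^2 .$$

Subtract $(1-t)Q(Z,Y)$, divide by $t$ and let $t\downarrow0$ to get (7).

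Suppose that $Z_{ij}=0$ for some $(i,j)\in E$. By Assumption A, raising $Z_{ij}$ and $Z_{ji}$ to a small $s>0$ keeps the matrix in $\mathcal B$. By (3), this changes $Q(\cdot,Y)$ by $-4W_{ij}\delta_{ij}\sqrt s+O(s)<0$, contradicting minimality. ■

### B. The Convergence Theorem

We write $\partial$ for Clarke's subdifferential [13]. For a function $\varphi$ that is Lipschitz near $D$, the inclusion $\Gamma\in\partial\varphi(D)$ means that

$$\langle\Gamma,H\rangle\le\limsup_{Z\to D,\ t\downarrow0}\frac{\varphi(Z+tH)-\varphi(Z)}t\quad\forall\,H\in\mathcal S^n. \tag{8}$$

Both $f$ and $g$ are locally Lipschitz on $\Omega$. The next notion comes from [2, Sect. III-A].

*Definition 3.2:* A point $\widehat D\in\mathcal B$ is an *$\epsilon$-approximate KKT point* of (1) if $g(\widehat D)\le\epsilon$ and, for some $\beta>0$ and $\Gamma\in\partial(f+\beta g)(\widehat D)$, we have $\langle\Gamma,D-\widehat D\rangle\ge0$ for all $D\in\mathcal B$.

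*Theorem 3.3:* Let $\{D^k\}$ be generated by (5), for instance by `SQREDM`.

(i) For $k\ge1$, and also for $k=0$ if $D^0\in\mathcal B$,

$$F_\rho(D^{k+1})-F_\rho(D^k)\le-\frac\rho2\|D^{k+1}-D^k\|^2. \tag{9}$$

Hence $\|D^{k+1}-D^k\|\to0$.

(ii) Suppose Assumption A holds. Every accumulation point $\widehat D$ lies in $\Omega$ and is stationary for (2), in the sense that some $\widehat Y\in P(\widehat D)$ satisfies

$$\langle\nabla f(\widehat D)+\rho\widehat D-\rho\widehat Y,\ D-\widehat D\rangle\ge0\quad\forall\,D\in\mathcal B. \tag{10}$$

If, in addition, $\epsilon>0$ and

$$D^0\in\mathcal C\cap\mathcal B,\qquad\rho\ge f(D^0)/\epsilon, \tag{11}$$

then $\widehat D$ is an $\epsilon$-approximate KKT point of (1).

(iii) If $\widehat D$ is an isolated point of the set of accumulation points, then $D^k\to\widehat D$.

*Proof:* Combining (4) and (7) gives our basic inequality:

$$F_\rho(D^{k+1})+\frac\rho2\|D-D^{k+1}\|^2\le Q(D,Y^k)\quad\forall\,D\in\mathcal B,\ k\ge0. \tag{12}$$

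(i) Put $D=D^k$ in (12). The right-hand side is then $F_\rho(D^k)$, which proves (9). Since $F_\rho\ge0$ on $\mathcal B$, the values $F_\rho(D^k)$ converge, so the steps tend to zero.

(ii) Since $0\in\mathcal C$, we have $\|D^k-Y^k\|\le\|D^k\|$. Hence some subsequence of $(D^k,Y^k)$ converges to a pair $(\widehat D,\widehat Y)\in\mathcal B\times\mathcal C$. By (i) and continuity, the whole sequence $F_\rho(D^k)$ tends to $F_\rho(\widehat D)$. Taking limits along the subsequence in $Q(D^k,Y^k)=F_\rho(D^k)$ and in (12), we get

$$Q(\widehat D,\widehat Y)=F_\rho(\widehat D)\le Q(D,\widehat Y)\quad\forall\,D\in\mathcal B. \tag{13}$$

The equality gives $\widehat Y\in P(\widehat D)$, by (4). The inequality says that $\widehat D$ minimizes $Q(\cdot,\widehat Y)$ over $\mathcal B$, so $\widehat D\in\Omega$ by Prop. 3.1. Thus $Q(\cdot,\widehat Y)$ is differentiable at $\widehat D$, with gradient $\Gamma:=\nabla f(\widehat D)+\rho(\widehat D-\widehat Y)$, and (10) is its first-order optimality condition.

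Under (11), part (i) yields

$$\rho g(\widehat D)\le F_\rho(\widehat D)\le F_\rho(D^0)=f(D^0)\le\rho\epsilon .$$

Moreover, for any $H\in\mathcal S^n$ and $t\downarrow0$, (4) and (13) give

$$\frac{F_\rho(\widehat D)-F_\rho(\widehat D-tH)}t\ \ge\ \frac{Q(\widehat D,\widehat Y)-Q(\widehat D-tH,\widehat Y)}t\ \to\ \langle\Gamma,H\rangle .$$

Taking $Z=\widehat D-tH$ in (8) shows that $\Gamma\in\partial F_\rho(\widehat D)$. So Definition 3.2 holds with $\beta=\rho$.

(iii) Take any $\eta>0$ so small that the closed ball of radius $\eta$ about $\widehat D$ contains no other accumulation point. Infinitely many iterates lie in this ball. If infinitely many lay outside it, then

$$\|D^k-\widehat D\|\le\eta<\|D^{k+1}-\widehat D\|$$

would hold for infinitely many $k$. As the steps tend to zero, these $D^k$ would accumulate on the boundary sphere, which is impossible. So the sequence eventually stays in the ball. Since $\eta$ can be arbitrarily small, $D^k\to\widehat D$. ■

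Three remarks match this statement with the wording of [2, Thm. 3.7].

(R1) *The projection.* For `SQREDM`, refine the subsequence in the proof of (ii) so that the orthonormal eigenvectors used in (6) converge. The ordered eigenvalues converge as well, and the limits form an eigenvalue decomposition of $-J\widehat DJ$. For this decomposition, $-\widehat Y=\Pi(-\widehat D)$, so (10) is exactly inequality (34) of [2]. The value of (6) is independent of the decomposition unless $\lambda_r=\lambda_{r+1}>0$.

(R2) *The starting point.* The condition printed in [2] is $D^0\in\mathcal K^n_+(r)\cap\mathcal B$, whereas the proof there uses $g(D^0)=0$, that is, $D^0\in\mathcal C$. Condition (11) covers both readings. Indeed, the printed condition gives $-2D^0_{ij}=(\mathbf e_i-\mathbf e_j)^TD^0(\mathbf e_i-\mathbf e_j)\ge0$ for the coordinate vectors $\mathbf e_i$, and so forces $D^0=0\in\mathcal C$.

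(R3) *The subdifferential.* The KKT definition in [2] does not name a subdifferential. The theorem also holds for the smaller limiting subdifferential, because $\Gamma$ is a limit of gradients of $F_\rho$. If $\widehat D=\widehat Y$, then $0\le g(D)\le\frac12\|D-\widehat D\|^2$ gives $\nabla g(\widehat D)=0$. Otherwise, consider the bounds

$$\|\widehat D-\widehat Y\|-\|D-\widehat D\|\le\operatorname{dist}(D,\mathcal C)\le\|D-\widehat Y\|.$$

At each point $Z$ of the open segment from $\widehat D$ to $\widehat Y$, the two bounds are smooth and agree. Hence $\nabla g(Z)=Z-\widehat Y$, and $\nabla F_\rho(Z)\to\Gamma$ as $Z\to\widehat D$ along the segment.

## IV. An Example with Tied Eigenvalues

Difference-of-convex algorithms are known to have limits that satisfy the first-order condition for one subgradient but not for all [14]. A similar possibility is raised after Prop. 4 of [7]. The following example, which is not used in the proof above, shows that this happens for `SQREDM` under all the assumptions of [2].

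*Example 4.1:* (Three points on a line) Let $n=3$, $r=1$, $\rho=3$, $W_{12}=W_{21}=1$ and $\delta_{12}=\delta_{21}=\frac12$. All other weights and dissimilarities are zero. Let $\mathcal B$ consist of the matrices

$$D(t):=\begin{bmatrix}0&t&1\\ t&0&1\\ 1&1&0\end{bmatrix},\qquad0\le t\le4,$$

and start from $D^0=D(4)\in\mathcal C$. With $\mathbf u:=(1,-1,0)^T/\sqrt2$ and $\mathbf v:=(1,1,-2)^T/\sqrt6$, we have

$$-JD(t)J=t\,\mathbf u\mathbf u^T+\frac{4-t}3\,\mathbf v\mathbf v^T .$$

**(a) The iterates.** Suppose $D^k=D(t_k)$ with $1<t_k\le4$. The largest eigenvalue $t_k$ is simple, so (6) gives $Y^k=D^k+\frac{4-t_k}3\mathbf v\mathbf v^T$ and $Y^k_{12}=(17t_k+4)/18$. Therefore

$$\frac12\,\frac{d}{ds}Q(D(s),Y^k)=\frac12\Big(1-\frac1{\sqrt s}\Big)+3(s-1)-\frac{17}6(t_k-1).$$

This increasing function of $s$ is negative at $s=1$ and positive at $s=1+\frac{17}{18}(t_k-1)$. Hence

$$0<t_{k+1}-1<\tfrac{17}{18}(t_k-1).$$

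So (6) is unambiguous at every iterate, and $D^k\to\widehat D:=D(1)$.

**(b) The limit.** Here $-J\widehat DJ=J$ has eigenvalues $1,1,0$. The values of (6) are $\Pi(-\widehat D)=-\widehat D-\mathbf q\mathbf q^T$, where $\mathbf q=a\mathbf v+b\mathbf u$ and $a^2+b^2=1$. Since $t=1$ is interior to $[0,4]$, inequality (10) with $\widehat Y=-\Pi(-\widehat D)$ is equivalent to

$$0=\tfrac12-3q_1q_2=\tfrac12-3\big(\tfrac{a^2}6-\tfrac{b^2}2\big)=2b^2 .$$

It therefore holds only for $\mathbf q=\pm\mathbf v$.

Now exchange the labels 2 and 3 in the data. The limit $\widehat D$ is unchanged, but (10) now requires $\mathbf q=\pm(1,-2,1)^T/\sqrt6$. Whichever single value is assigned to $\Pi(-\widehat D)$, the inequality fails for at least one of the two problems.

## V. Conclusion

The convergence theorem for `SQREDM` rests on inequality (12). At $D=D^k$ it gives sufficient decrease. In the limit it shows that every accumulation point solves a subproblem exactly, and under Assumption A the stress is smooth at such a solution. The proof of Theorem 3.3 uses nothing about $\mathcal C$ except that it is closed and contains the origin. At an eigenvalue tie, the projection in the stationarity inequality must be allowed to depend on the sequence, and Example 4.1 shows that no proof can avoid this.
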